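# A SHORT PROOF OF THE DIFFUSION LIMIT FOR TWO LEARNING AND ADAPTIVE SYSTEMS WITH SMALL ADJUSTMENT RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Huang obtained a Gauss–Markov limit, for large time and small adjustment rate $\varepsilon$, for the normalized error of (1) a two-route learning automaton for telephone traffic, and (2) an adaptive quantizer whose input is stationary Gaussian with a rational spectral density. As in their work, the adjusted parameter is scalar and confined to a compact interval, and the mean dynamics have a nondegenerate interior equilibrium attracting the whole interval. One short argument is given here for both theorems, including the tightness and stationarity assertions. Each increment is compared with the one obtained by freezing the parameter for the last $O(\log(1/\varepsilon))$ steps. The normalized error is thereby shown to be pathwise close to a linear recursion with a stationary input, to which a classical invariance principle applies. No perturbed test functions, Poisson equations or martingale problems are used.

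## I. INTRODUCTION

Reference [1] analyzes two algorithms of the form

$$y_{n+1}=\Pi(y_n+\varepsilon h_n), \tag{1.1}$$

where $\Pi$ is truncation to an interval $S=[y_\ell,y_u]$. In both, $h_n$ is built from indicator functions and correlated noise. In the routing automaton, the noise also depends on the earlier iterates.

The result to be proved is as follows. Suppose that the mean drift $F$ changes sign once in $S$, from positive to negative, at an interior point $\bar y$, and that $G=F'(\bar y)\neq0$. Put $U_n=(y_n-\bar y)/\sqrt\varepsilon$. After a transient of order $\varepsilon^{-1}\log(1/\varepsilon)$ steps, the interpolations of $\{U_n\}$ are tight, and their limits solve $du=Gu\,dt+\sigma\,dB$. If one waits somewhat longer, the limit is stationary. For the two models, this is Theorem 5 and Theorem 7 of [1], together with the tightness Theorems 4 and 6 there. The stationarity assertion, whose proof is omitted in [1], is proved below. The separate paper on wide-band inputs bound in the same report is not considered.

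The proof in [1] uses convergence rates for derivatives of the transition probabilities, a perturbed Liapunov function, and three or four corrections to each test function. The most economical later route known to us is through the Poisson equation [2], [3], [4]. One solves that equation for each parameter value, proves that the solution is regular in the parameter, and uses it to correct the iterate. A second averaging, of the conditional variances, is then needed for the martingale central limit theorem, and the limiting variance must be identified. Poisson equations also underlie the recent sharp steady-state estimates [5], [6], in which the noise does not depend on the iterates.

All of these steps can be dropped if logarithmic losses are accepted. Freezing the parameter over a window of length $m=O(\log(1/\varepsilon))$ gives the crude bound $E(y_n-\bar y)^2=O(\varepsilon m^2)$ in a few lines. This is enough to linearize, since every remainder has a power of $\varepsilon$ to spare. The correct scale $\sqrt\varepsilon$, the variance formula and stationarity are then read off from the linear recursion. The only limit theorem needed concerns a fixed stationary sequence, with no feedback.

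The individual devices are not new. Conditioning one mixing time in the past is used for mean square bounds in [7], [8], and with a frozen auxiliary chain in [9]. Comparison with a linear recursion driven by the noise at the equilibrium is a standard idea; see [10], and [5] for a recent form. Reference [11] bounds the tracking error for discontinuous updates, and its treatment of thresholds is close to (6.4). The stationary chain in Section III is constructed by coupling from the past [12]. Our contribution is to combine these devices into a complete proof of the process limit.

Section II gives the assumptions, and Section III checks them for the automaton. Sections IV and V contain the main argument. Section VI treats the quantizer.

## II. BACKGROUND MATERIAL AND ASSUMPTIONS

The dependence of $y_n$, $h_n$ and $U_n$ on $\varepsilon$ is suppressed, and $\varepsilon$ is always small. The constants $C$, and those in $O(\cdot)$, do not depend on $\varepsilon$, the time indices, the window length or $y$. The space $D[0,\infty)$ has the Skorokhod topology, and tightness of processes refers to sequences $\varepsilon\to0$.

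Let $\{\omega_n,\ -\infty<n<\infty\}$ be independent, identically distributed random vectors. The following is the independent case of [13, Theorem 21.1].

**Theorem 1.** *Let $\zeta_n=\psi(\ldots,\omega_{n-1},\omega_n)$ be bounded, with mean zero. Suppose that there are functions $\zeta^k$ of $(\omega_{-k},\ldots,\omega_0)$ with $\sum_k(E|\zeta_0-\zeta^k|^2)^{1/2}<\infty$. Then*

$$\sigma^2=E\zeta_0^2+2\sum_{n=1}^\infty E\zeta_0\zeta_n \tag{2.1}$$

*converges absolutely, and $\sqrt\varepsilon\sum_{0\le j<\lfloor t/\varepsilon\rfloor}\zeta_j$ converges weakly in $D[0,\infty)$ to $\sigma B(t)$, where $B$ is a standard Brownian motion.*

The statement in [13] has $\sigma>0$. For $\sigma=0$, apply it to $\zeta_n+\delta\chi_n$, with independent random signs $\chi_n$, and let $\delta\to0$.

**The assumptions.** Let $\{\mathcal F_n,\ n\ge0\}$ be a filtration such that $y_n$ and the $\omega_j$, $j<n$, are $\mathcal F_n$-measurable, while $(\omega_n,\omega_{n+1},\ldots)$ is independent of $\mathcal F_n$. For $y\in S$ and $k\ge1$, suppose that we are given

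$$H_n(y)=\phi(y,\ldots,\omega_{n-1},\omega_n),\qquad H_n^k(y)=\phi_k(y,\omega_{n-k},\ldots,\omega_n),$$

where $\phi$ and $\phi_k$ are measurable and do not depend on $\varepsilon$. The first is to be thought of as the increment when the parameter has always been $y$. The second is its approximation from a finite window. Assume that $h_n$, $\phi$ and the $\phi_k$ have a common bound, and put $F(y)=EH_0(y)$. We require the following, for some $\rho\in(0,1)$.

**(A1)** $F$ is twice continuously differentiable on $S$. There is a $\bar y\in(y_\ell,y_u)$ such that $(y-\bar y)F(y)<0$ for all other $y\in S$, and $G=F'(\bar y)\ne0$.

**(A2)** $E|H_n^k(y)-H_n(y)|\le C\rho^k$.

**(A3)** $E|H_n^k(y)-H_n^k(\bar y)|\le Ck|y-\bar y|$.

**(A4)** $E|h_n-H_n^k(y_{n-k})|\le C(\varepsilon k^2+\rho^k)$ for $n\ge k$.

**Some definitions.** By (A1), $F(y)/(y-\bar y)$ extends to a continuous negative function on $S$. Fix any $\gamma>0$ for which

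$$2(y-\bar y)F(y)\le-\gamma(y-\bar y)^2,\qquad y\in S. \tag{2.2}$$

Then $G\le-\gamma/2$. As in [1], fix any $K_0>0$ and let $N_\varepsilon$ be the least integer $n$ with $e^{-\gamma\varepsilon n}\le K_0\varepsilon$.

Put $\zeta_n=H_n(\bar y)$. Its mean is $F(\bar y)=0$. By (A2) and boundedness, Theorem 1 applies with $\zeta^k=H_0^k(\bar y)$. From now on $\sigma^2$ is given by (2.1) for this sequence.

## III. THE AUTOMATA PROBLEM

**The model.** Route $i$, $i=1,2$, has $N_i$ lines, of which $X_n^i$ are busy at time $n$. In step $n$, each call on route $i$ first ends, independently, with probability $\lambda_i\in(0,1)$. Then one call arrives with probability $\mu\in(0,1)$. It tries route 1 first with probability $y_n$, and route 2 first otherwise. If that route is full it tries the other, and if both are full it is lost.

Let $J_{in}$ indicate that a call arrives in step $n$, tries route $i$ first, and is accepted there. The algorithm is (1.1), with $0<y_\ell<y_u<1$, an arbitrary initial state $(X_0,y_0)$, and

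$$h_n=(1-y_n)J_{1n}-y_nJ_{2n}. \tag{3.1}$$

If $y_n$ is held at $y$, the occupancy is a finite Markov chain which can reach the empty state from every state. It therefore has a unique invariant law. Let $P^i(y)$ be the probability, under this law, that route $i$ is full, and put $\nu_i=(1-\lambda_i)^{N_i}$. The stationary means of $J_{1n}$ and $J_{2n}$ are $\mu y(1-\nu_1P^1(y))$ and $\mu(1-y)(1-\nu_2P^2(y))$. So the stationary mean of (3.1) is

$$F(y)=\mu y(1-y)\,[\nu_2P^2(y)-\nu_1P^1(y)]. \tag{3.2}$$

We adopt the standing conditions of [1, Section III]: $F$ is positive to the left and negative to the right of a point $\bar y\in(y_\ell,y_u)$, and $F'(\bar y)\ne0$. In [1] the sign pattern is stated, without proof, as part of the formulation which defines $\bar y$. Here it is a hypothesis.

**Theorem 2.** *Under these conditions the automaton satisfies* (A1)–(A4), *with $H_n(y)$ the stationary version of* (3.1) *for the fixed parameter $y$.*

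**Proof.** The invariant law is the unique solution of a linear system whose coefficients are affine in $y$. By Cramer's rule, (3.2) is smooth, and (A1) follows.

Let $\omega_n$ consist of the following independent variables:

- the arrival indicator;
- a uniform variable $\theta_n$ on $[0,1]$, route 1 being tried first when $\theta_n$ does not exceed the parameter;
- $N_i$ termination indicators for each route $i$, of which the first $X_n^i$ are used.

Let $\mathcal F_n$ be generated by $X_0$, $y_0$ and the $\omega_j$, $j<n$. Call step $j$ a *clearing* if no call arrives and all $N_1+N_2$ termination indicators equal one. Clearings occur independently, with probability $1-\rho=(1-\mu)\lambda_1^{N_1}\lambda_2^{N_2}$. A clearing empties the network, whatever the state and the parameter.

Run the network with the fixed parameter $y$, and evaluate (3.1) at step $n$. Call the result $H_n^k(y)$ if the network starts empty at time $n-k$. Call it $H_n(y)$ if it starts empty just after the last clearing before step $n$. The latter construction gives a stationary version of the occupancy chain, so $EH_n(y)$ is (3.2). The two values agree if one of the steps $n-k,\ldots,n-1$ is a clearing. This gives (A2).

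The runs defining $H_n^k(y)$ and $H_n^k(\bar y)$ make the same choices unless one of $\theta_{n-k},\ldots,\theta_n$ lies between $y$ and $\bar y$. That has probability at most $(k+1)|y-\bar y|$. When the choices agree, the two values differ by at most $|y-\bar y|$. This gives (A3).

Finally, $|y_j-y_{n-k}|\le k\varepsilon$ for $n-k\le j\le n$. So the actual system makes the same choices as the run defining $H_n^k(y_{n-k})$, unless one of $\theta_{n-k},\ldots,\theta_n$ is within $k\varepsilon$ of $y_{n-k}$. By independence, that has probability at most $2k(k+1)\varepsilon$. If the choices agree and one of the steps $n-k,\ldots,n-1$ is a clearing, then both systems have the same $J_{1n},J_{2n}$, and $|h_n-H_n^k(y_{n-k})|\le k\varepsilon$. This gives (A4). Q.E.D.

## IV. TIGHTNESS OF $\{U_n$, SMALL $\varepsilon$, LARGE $n\}$

In this section and the next, only the assumptions of Section II are used. Put

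$$e_n=y_n-\bar y,\qquad a=1+\varepsilon G,\qquad m=\lceil\log\varepsilon/\log\rho\rceil,$$

so that $\rho^m\le\varepsilon$ and $0<a\le e^{-\gamma\varepsilon/2}$. Let $n_0$ be the least integer with $e^{-\gamma\varepsilon n_0}\le\varepsilon m^2$. For small $\varepsilon$, we have $m\le n_0\le N_\varepsilon$. Define the linear recursion

$$Y_{n+1}=aY_n+\sqrt\varepsilon\,\zeta_n,\qquad Y_{n_0}=U_{n_0}, \tag{4.1}$$

and its stationary solution $W_n=\sqrt\varepsilon\sum_{j<n}a^{n-1-j}\zeta_j$.

**Theorem 3.** *Assume* (A1)–(A4). *For each $T<\infty$ there is a $C_T$ such that, for small $\varepsilon$ and all $s\ge N_\varepsilon$,*

$$E\max_{s\le n\le s+T/\varepsilon}|U_n-Y_n|\le C_T\,\varepsilon^{1/4}m^{3/2}, \tag{4.2}$$

$$E|Y_s-W_s|\le Ce^{-\gamma\varepsilon(s-N_\varepsilon)/2},\qquad EW_s^2\le C. \tag{4.3}$$

*In particular, $\{U_n:\ \varepsilon\text{ small},\ n\ge N_\varepsilon\}$ is bounded in $L^1$, and hence tight.*

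**Proof. Part 1. A crude bound.** Let $n\ge m$. We have $|y_n-y_{n-m}|\le C\varepsilon m$. The window $(\omega_{n-m},\ldots,\omega_n)$ is independent of $\mathcal F_{n-m}$, so (A2) gives

$$E[H_n^m(y_{n-m})\mid\mathcal F_{n-m}]=F(y_{n-m})+O(\varepsilon)=F(y_n)+O(\varepsilon m). \tag{4.4}$$

By (A4) and (4.4),

$$Ee_nh_n=Ee_{n-m}H_n^m(y_{n-m})+O(\varepsilon m^2)=Ee_nF(y_n)+O(\varepsilon m^2).$$

Truncation does not increase the distance to $\bar y$, so $e_{n+1}^2\le(e_n+\varepsilon h_n)^2$. With (2.2), this yields

$$Ee_{n+1}^2\le(1-\gamma\varepsilon)Ee_n^2+C\varepsilon^2m^2.$$

Iterating from time $m$ gives $Ee_n^2\le C(e^{-\gamma\varepsilon n}+\varepsilon m^2)$. Thus

$$Ee_n^2\le C\varepsilon m^2,\qquad n\ge n_0. \tag{4.5}$$

**Part 2. Linearization.** Let $n\ge n_0$, and write $y_{n+1}=y_n+\varepsilon(h_n+p_n)$. The truncation term $p_n$ is bounded, and it vanishes unless $y_n$ is within $O(\varepsilon)$ of an endpoint of $S$. Since $\bar y$ is interior, $|p_n|\le Ce_n^2$. Define

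$$A_n=H_n^m(y_{n-m})-H_n^m(\bar y),\qquad d_n=A_n-E[A_n\mid\mathcal F_{n-m}].$$

Then

$$U_{n+1}=aU_n+\sqrt\varepsilon\,(\zeta_n+d_n+r_n), \tag{4.6}$$

where

$$r_n=p_n+\big[h_n-H_n^m(y_{n-m})\big]+\big[H_n^m(\bar y)-\zeta_n\big]+\big[E[A_n\mid\mathcal F_{n-m}]-Ge_n\big].$$

The first two brackets are $O(\varepsilon m^2)$ in $L^1$, by (A4) and (A2). The third is $O(e_n^2+\varepsilon m)$, by (4.4), (A2) and Taylor's formula. Also $A_n$ is bounded, and (A3) can be applied conditionally on $\mathcal F_{n-m}$. Hence (4.5) gives

$$E|r_n|\le C\varepsilon m^2,\qquad Ed_n^2\le CE|A_n|\le CmE|e_{n-m}|\le C\sqrt\varepsilon\,m^2. \tag{4.7}$$

**Part 3. Summing the errors.** Put $s'=s+\lfloor T/\varepsilon\rfloor$ and $b_j=a^{s'-1-j}$ for $j<s'$. Then $\sum b_j^2\le\sum b_j\le C/\varepsilon$. Subtracting (4.1) from (4.6), we get for $s\le n\le s'$

$$U_n-Y_n=a^{n-s'}\sqrt\varepsilon\sum_{j=n_0}^{n-1}b_j(d_j+r_j),\qquad a^{n-s'}\le C_T.$$

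By (4.7), the $r_j$ contribute at most $C_T\sqrt\varepsilon\,m^2$ to the left side of (4.2).

The variable $d_j$ is $\mathcal F_{j+1}$-measurable, and $E[d_j\mid\mathcal F_{j-m}]=0$. So the $d_j$ are martingale differences along each residue class of $j$ modulo $m+1$. The Schwarz inequality over the classes, and Doob's inequality within each, give

$$E\max_{n\le s'}\Big(\sum_{j=n_0}^{n-1}b_jd_j\Big)^2\le4(m+1)\sum_{j=n_0}^{s'-1}b_j^2\,Ed_j^2\le C\varepsilon^{-1/2}m^3.$$

Thus the $d_j$ contribute at most $C_T\varepsilon^{1/4}m^{3/2}$, and (4.2) is proved.

For (4.3), the absolute convergence of (2.1) gives

$$EW_s^2\le\frac{\varepsilon}{1-a^2}\sum_{k=-\infty}^{\infty}|E\zeta_0\zeta_k|\le C.$$

Next, $Y_s-W_s=a^{s-n_0}(U_{n_0}-W_{n_0})$, and $E|U_{n_0}|\le Cm$ by (4.5). The minimality of $n_0$ gives $e^{\gamma\varepsilon n_0/2}\le C/(m\sqrt\varepsilon)$. The logarithms therefore cancel:

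$$E|Y_s-W_s|\le Cm\,e^{-\gamma\varepsilon(s-n_0)/2}\le C\varepsilon^{-1/2}e^{-\gamma\varepsilon s/2}\le Ce^{-\gamma\varepsilon(s-N_\varepsilon)/2}.$$

Q.E.D.

## V. WEAK CONVERGENCE OF $\{\tilde U^\varepsilon(\cdot)\}$

**Definition.** Given integers $n_\varepsilon\ge N_\varepsilon$, put $\tilde U^\varepsilon(t)=U_{n_\varepsilon+\lfloor t/\varepsilon\rfloor}$. Define $\tilde Y^\varepsilon(t)$ from $\{Y_n\}$ in the same way.

**Theorem 4.** *Assume* (A1)–(A4). *For any $n_\varepsilon\ge N_\varepsilon$, $\{\tilde U^\varepsilon(\cdot)\}$ is tight in $D[0,\infty)$. Every weak limit as $\varepsilon\to0$ satisfies*

$$du=Gu\,dt+\sigma\,dB, \tag{5.1}$$

*where $B$ is a standard Brownian motion independent of $u(0)$, $G=F'(\bar y)$, and $\sigma^2$ is given by* (2.1). *If $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$, then $\tilde U^\varepsilon(\cdot)$ converges weakly to the stationary solution, for which $u(0)$ is normal with mean zero and variance $\sigma^2/(2|G|)$.*

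**Proof.** By (4.2), it is enough to treat $\tilde Y^\varepsilon$. Summing (4.1) gives

$$\tilde Y^\varepsilon(t)=\tilde Y^\varepsilon(0)+G\int_0^{\varepsilon\lfloor t/\varepsilon\rfloor}\tilde Y^\varepsilon(\tau)\,d\tau+B^\varepsilon(t),\qquad B^\varepsilon(t)=\sqrt\varepsilon\sum_{0\le k<\lfloor t/\varepsilon\rfloor}\zeta_{n_\varepsilon+k}. \tag{5.2}$$

By Theorem 1 and the stationarity of $\{\zeta_n\}$, $B^\varepsilon$ converges weakly to $\sigma B$. The initial values $\tilde Y^\varepsilon(0)$ are $\mathcal F_{n_\varepsilon}$-measurable, and they are tight by (4.3).

In $B^\varepsilon$, delete the term $k=0$ and replace each other $\zeta_{n_\varepsilon+k}$ by $H^k_{n_\varepsilon+k}(\bar y)$. The new process is independent of $\mathcal F_{n_\varepsilon}$. By (A2), the supremum over $t$ of the change has mean $O(\sqrt\varepsilon)$. Consequently, every sequence $\varepsilon\to0$ has a subsequence along which $(\tilde Y^\varepsilon(0),B^\varepsilon)$ converges weakly to a pair $(u(0),\sigma B)$ with $u(0)$ and $B$ independent.

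By Skorokhod's representation, we may take this convergence to be almost sure. It is uniform on bounded intervals, since $B$ is continuous. Let $u$ solve (5.1) with these data. Subtract its integral equation from (5.2) and apply Gronwall's inequality. This gives $\tilde Y^\varepsilon\to u$ uniformly on bounded intervals, and proves the first two assertions.

Now let $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$. By (4.3), $\tilde Y^\varepsilon(t)-W_{n_\varepsilon+\lfloor t/\varepsilon\rfloor}\to0$ in mean for each $t$. Since $\{W_n\}$ is stationary, the law of $u(t)$ does not depend on $t$. Letting $t\to\infty$ in

$$u(t)=e^{Gt}u(0)+\sigma\int_0^te^{G(t-\tau)}\,dB(\tau)$$

shows that this law is normal with mean zero and variance $\sigma^2/(2|G|)$. The limit is thus the same for all subsequences. Q.E.D.

**Remark.** For the automaton, $\zeta_n$ is the stationary sequence denoted by $\delta u_n(\bar y)$ in [1]. So $G$ and $\sigma^2$ are the constants (6.4) and (6.5) of that paper, and Theorems 2–4 give its Theorems 4 and 5.

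## VI. THE ADAPTIVE QUANTIZER

**The model.** The signal is $z=Dv$, with $\operatorname{var}z(0)>0$. Here $v$ is the stationary solution of $dv=Mv\,dt+\Gamma\,dw$, $M$ is asymptotically stable, $D$ is a row vector, and $w$ is a two-sided vector Brownian motion. Fix a sampling interval $\Delta>0$, a number $\alpha>0$, thresholds $0=\xi_0<\xi_1<\cdots<\xi_L=\infty$, and numbers $\ell_1<\cdots<\ell_L$ with $\ell_1<0<\ell_L$. With $y_\ell>0$, the scale parameter is updated by

$$y_{n+1}=\Pi\big(y_n^{1-\varepsilon\alpha}(1+\varepsilon\ell_i)\big)\quad\text{if }\ y_n\xi_{i-1}\le|z(n\Delta)|<y_n\xi_i. \tag{6.1}$$

The value $y_0\in S$ may depend on the signal up to time $-\Delta$ and on variables independent of $w$.

Expansion in $\varepsilon$ puts (6.1) in the form (1.1), with $h_n=f(y_n,z(n\Delta))+O(\varepsilon)$ and the bounded function

$$f(y,z)=y\Big[\ell_L-\sum_{i=1}^{L-1}(\ell_{i+1}-\ell_i)\,\mathbf 1\{|z|<y\xi_i\}-\alpha\log y\Big]. \tag{6.2}$$

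Let $F(y)=Ef(y,z(0))$. By (6.2), $F(y)/y$ is smooth on $(0,\infty)$, has a strictly negative derivative, and runs from $+\infty$ to $-\infty$. Thus $F$ has a single zero $\bar y$, where it changes from positive to negative, and $F'(\bar y)<0$. As in [1], assume that $\bar y\in(y_\ell,y_u)$.

**Theorem 5.** *Under these conditions, the conclusions of Theorems 3 and 4 hold for* (6.1), *with $G=F'(\bar y)$ and*

$$\sigma^2=Ef^2(\bar y,z(0))+2\sum_{n=1}^\infty Ef(\bar y,z(0))f(\bar y,z(n\Delta)).$$

**Proof.** Condition (A1) has just been checked. Put

$$\omega_n=\int_{(n-1)\Delta}^{n\Delta}e^{M(n\Delta-\tau)}\Gamma\,dw(\tau),\qquad z_n^k=\sum_{j=0}^kDe^{Mj\Delta}\omega_{n-j},$$

so that $z(n\Delta)=z_n^\infty$. Let $\mathcal F_n$ be generated by $y_0$ and the $\omega_j$, $j<n$. Take $H_n(y)=f(y,z(n\Delta))$ and $H_n^k(y)=f(y,z_n^k)$.

Since $M$ is stable, $E|z(n\Delta)-z_n^k|^2\le C\rho^{3k}$ for some $\rho\in(0,1)$. By Chebyshev's inequality,

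$$P\{|z(n\Delta)-z_n^k|>\rho^k\}\le C\rho^k. \tag{6.3}$$

Also $\operatorname{var}z_n^k\ge\int_0^\Delta|De^{M\tau}\Gamma|^2d\tau>0$, because the integrand is analytic and not identically zero. So the $z_n^k$ have uniformly bounded densities.

Let $\eta,\eta'$ be $S$-valued random variables, with $\eta$ independent of $z_n^k$, and let $x$ be any real random variable. For every $\delta>0$,

$$E|f(\eta,z_n^k)-f(\eta',x)|\le C\delta+CP\{|\eta-\eta'|+|z_n^k-x|>\delta\}. \tag{6.4}$$

Indeed, off the event on the right, the $i$th indicator in (6.2) has the same value at both points unless $|z_n^k|$ is within $(1+\xi_i)\delta$ of $\eta\xi_i$. By independence and the density bound, this has probability $O(\delta)$. When all the indicators agree, the two values of $f$ differ by $O(\delta)$.

The remaining conditions follow from (6.3) and (6.4) with these choices:

| Condition | $\eta$ | $\eta'$ | $x$ | $\delta$ |
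|---|---|---|---|---|
| (A2) | $y$ | $y$ | $z(n\Delta)$ | $\rho^k$ |
| (A3) | $y$ | $\bar y$ | $z_n^k$ | $\lvert y-\bar y\rvert$ |
| (A4) | $y_{n-k}$ | $y_n$ | $z(n\Delta)$ | $C\varepsilon k+\rho^k$ |

In the last row we use $|y_n-y_{n-k}|\le C\varepsilon k$ and $h_n=f(y_n,z(n\Delta))+O(\varepsilon)$. Theorems 3 and 4 now apply, and give Theorems 6 and 7 of [1]. Q.E.D.
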